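# A Short Proof of Superlinear Convergence for a Nonsmooth Equation Based BFGS Method for KKT Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Yamashita and Fukushima showed that their BFGS method for KKT systems converges superlinearly whenever its iterates tend to a strictly complementary KKT point at which the Jacobian is nonsingular and the Hessians are Lipschitz continuous. We give a short, self-contained proof of this theorem by summing one inequality for the Byrd–Nocedal potential. The proof needs no preliminary linear rate, no lower bound on the steplengths and no count of good iterations. We also give a short proof of their global convergence theorem, under its regularity hypothesis at an accumulation point, provided that the unit step test is applied to the smoothed residual or has a sufficiently small constant. An example shows that the global statement in their 1998 report is false without some such proviso.

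**Key Words** KKT system, BFGS method, potential function, global convergence, superlinear convergence

## 1. Introduction

Throughout, $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^r$ are twice continuously differentiable, and no convexity is assumed. We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0. \tag{1.1}$$

With $z=(x,\lambda,\mu)$ and $L(z)=\nabla f(x)-\nabla g(x)\lambda-\nabla h(x)\mu$, its KKT system reads

$$L(z)=0,\qquad \lambda\ge0,\quad g(x)\ge0,\quad \lambda^Tg(x)=0,\qquad h(x)=0. \tag{1.2}$$

Building on the splitting technique of Qi and Chen [9], Li, Yamashita and Fukushima [8] designed a BFGS method for (1.2) that uses first derivatives only and solves one positive definite linear system per iteration. Their analysis culminates in a superlinear convergence theorem [8, Theorem 5.1].

Proofs of such theorems must break a circle. The matrices become accurate along the steps if the secant errors are summable, and those errors are summable if the iterates converge fast enough. The usual remedy is to prove a linear rate first. In [8] this is done by showing that half of the iterations are well conditioned, bounding their steplengths from below, and multiplying the resulting contractions. Frobenius norm estimates for the matrices and their inverses then give the Dennis–Moré condition [4].

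The potential $\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [3] shortens the second stage, and this is the simplest earlier route that we know. It still requires the first stage. The more recent analyses for minimization by Rodomanov [10], Jin, Jiang and Mokhtari [6] and An [1] also establish a linear rate first.

In this paper we remove the first stage. If the unit step is taken, the secant error is controlled by the decrease of the residual, which telescopes. If it is not taken, the potential drops by a fixed amount, which absorbs the secant error. Both cases are covered by one inequality, (5.8) below, and summing it proves the theorem. We obtain Theorem 5.1 of [8] for the unchanged algorithm and all admissible parameters, without its bounded level set assumption, and with the stronger conclusion that the successive error ratios are square summable.

The ingredients are known. The potential is due to [3], and the identity in Lemma 3.2 appears in this form in [10, Lemma 2.1]. The fact that the secant error enters it quadratically is used in [1]. That a small Dennis–Moré ratio forces a unit step at the same iteration is an idea we recall from Li and Fukushima [7]; see also [6, 10]. A version of the telescoping sum is [8, Lemma 4.1], where it serves the global analysis. Our contribution is the absorption argument that joins these facts, which we have not found in the literature. Everything we use is proved below.

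We also treat the global convergence theorems of [8]. These need a correction, because the unit step test is stated there for the nonsmooth residual but is used, in the proof of [8, Proposition 3.3], for the smoothed one. We prove them for the smoothed test, and for the stated test when its constant is small enough. Example 4.1 shows that the method can cycle with the stated test and unrestricted parameters. All references to [8] are to the report of July 1998; we have not examined the later journal version.

Section 2 recalls the splitting. Section 3 states the algorithm and proves two lemmas. Global convergence is the subject of Section 4. Superlinear convergence is proved in Section 5, which relies only on Lemmas 2.1, 3.1 and 3.2 and can be read before Section 4. Section 6 contains closing remarks.

## 2. Splitting Function and Its Properties

The constructions in this section are those of [8]. Norms are Euclidean, and $\nabla$ applied to a mapping denotes its transposed Jacobian. The Fischer–Burmeister function [5] and its smoothing with parameter $\epsilon>0$ are

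$$\phi(a,b)=\sqrt{a^2+b^2}-a-b,\qquad \phi^\epsilon(a,b)=\phi(a,b)+\frac1{2\epsilon}\Big(\max\{0,\epsilon-\sqrt{a^2+b^2}\}\Big)^2 .$$

System (1.2) is equivalent to $F(z)=0$, where

$$F(z)=\Big(L(z),\ -\big(\phi(g_i(x),\lambda_i)\big)_{i=1}^m,\ -h(x)\Big).$$

Define $F^\epsilon$ in the same way with $\phi^\epsilon$ in place of $\phi$. The splitting $F=F^\epsilon+(F-F^\epsilon)$ satisfies

$$\|F(z)-F^\epsilon(z)\|\le\frac{\sqrt m}{2}\,\epsilon\quad\text{for all } z, \tag{2.1}$$

$$F^\epsilon(z)=F(z)\quad\text{if }\ \sqrt{g_i(x)^2+\lambda_i^2}\ge\epsilon\ \text{ for all } i. \tag{2.2}$$

The mapping $F^\epsilon$ is continuously differentiable, with

$$\nabla F^\epsilon(z)=\begin{pmatrix}\nabla_xL(z)&0&0\\0&0&0\\0&0&0\end{pmatrix}+Q^\epsilon(z),\qquad 
Q^\epsilon(z)=-\begin{pmatrix}0&\nabla g(x)\operatorname{diag}(b_i)&\nabla h(x)\\ \nabla g(x)^T&\operatorname{diag}(a_i)&0\\ \nabla h(x)^T&0&0\end{pmatrix}.$$

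Here $a_i=\lambda_i/c_i-1$, $b_i=g_i(x)/c_i-1$ and $c_i=\max\{\epsilon,\sqrt{g_i(x)^2+\lambda_i^2}\}$, so that $a_i,b_i\in[-2,0]$.

To avoid second derivatives, the product of $\nabla F^\epsilon(z)$ with a vector $v=(v_x,v_\lambda,v_\mu)$ is replaced by

$$T^\epsilon(z,v)=\big(L(x+v_x,\lambda,\mu)-L(z),\,0,\,0\big)+Q^\epsilon(z)v .$$

**Lemma 2.1** *For all $z$, $v$ and $\epsilon>0$,*

$$\|T^\epsilon(z,v)-\nabla F^\epsilon(z)v\|\le\|v\|\max_{\|z'-z\|\le\|v\|}\|\nabla_xL(z')-\nabla_xL(z)\| .$$

**Proof** Only the first block of the difference can be nonzero. Since $\nabla_xL$ is symmetric, that block equals $\int_0^1[\nabla_xL(x+tv_x,\lambda,\mu)-\nabla_xL(z)]v_x\,dt$. □

The next lemma and its proof come from [8, Lemma 2.4]. It is used only in Section 4.

**Lemma 2.2** *Let $S=\{i\mid g_i(x)=0,\ \lambda_i\ge\epsilon\}$. Suppose that the vectors $\nabla g_i(x)$, $i\in S$, and $\nabla h_j(x)$, $1\le j\le r$, are linearly independent, and that $\nabla_xL(z)$ is positive definite on their orthogonal complement. If $\epsilon>0$, then $\nabla F^\epsilon(z)$ is nonsingular.*

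**Proof** Let $(p,u,v)$ lie in the kernel. The last two block rows give $\nabla g_i(x)^Tp=-a_iu_i$ and $\nabla h(x)^Tp=0$. Since $a_i=0$ exactly when $i\in S$, the vector $p$ lies in the orthogonal complement. Multiplying the first block row by $p^T$ gives $p^T\nabla_xL(z)p+\sum_ia_ib_iu_i^2=0$, so $p=0$. Hence $u_i=0$ for $i\notin S$. As $b_i=-1$ for $i\in S$, the first block row and linear independence give $u=0$ and $v=0$. □

## 3. Algorithm

We write $F_k=F^{\epsilon_k}$, $T_k(v)=T^{\epsilon_k}(z_k,v)$ and $\theta_k=\|F(z_k)\|$. In this notation the method of [8] is as follows.

**Algorithm 1**

**Step 0.** Fix $\rho,\beta\in(0,1)$, positive numbers $\sigma_1,\sigma_2,\alpha_{-1}$, and $\gamma>0$ with $\bar\gamma:=\gamma\sqrt m/2<1$. Fix $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Take a point $z_0$, a symmetric positive definite $B_0$ and $0<\epsilon_0\le\gamma\theta_0/2$. Set $k=0$.

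**Step 1.** Compute $q_k=\alpha_{k-1}^{-1}T_k(\alpha_{k-1}F_k(z_k))$ and $p_k=-B_k^{-1}q_k$.

**Step 2.** Set $\alpha_k=1$ and skip Step 3 if

$$\|F(z_k+p_k)\|\le\beta\|F(z_k)\|. \tag{3.1}$$

**Step 3.** Take as $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F_k(z_k+\alpha p_k)\|^2-\|F_k(z_k)\|^2\le-\alpha^2\big(\sigma_1\|F_k(z_k)\|^2+\sigma_2\|p_k\|^2\big)+\eta_k\|F_k(z_k)\|^2. \tag{3.2}$$

**Step 4.** Set $s_k=\alpha_kp_k$ and $z_{k+1}=z_k+s_k$.

**Step 5.** Set $\delta_k=F_k(z_{k+1})-F_k(z_k)$, $r_k=T_k(\delta_k)$ and

$$y_k=r_k+\Big(\|F_k(z_k)\|+\max\Big\{0,-\frac{r_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k,\qquad 
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

**Step 6.** Keep $\epsilon_{k+1}=\epsilon_k$ if $\epsilon_k<\gamma\theta_{k+1}$. Otherwise choose $0<\epsilon_{k+1}\le\frac12\min\{\gamma\theta_{k+1},\epsilon_k\}$.

**Step 7.** Increase $k$ by one and return to Step 1.

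We call **Algorithm 1′** the variant with $F_k$ in place of $F$ on both sides of (3.1). Statements apply to both algorithms unless we say otherwise.

As is implicit in [8], we consider infinite runs: $F(z_k)\ne0$, and $q_k\neq0$ so that Step 5 is defined. Steps 0 and 6 ensure $\epsilon_k\le\gamma\theta_k$, so (2.1) gives

$$\big|\,\|F_k(z_k)\|-\theta_k\big|\le\bar\gamma\,\epsilon_k/\gamma\le\bar\gamma\,\theta_k . \tag{3.3}$$

By construction,

$$y_k^Ts_k\ge\|F_k(z_k)\|\,\|s_k\|^2>0, \tag{3.4}$$

so every $B_k$ is positive definite by Lemma 3.2 below.

The following condition reconciles Steps 2 and 3 far from a solution. It is not assumed in Section 5.

**Condition C** Either Algorithm 1′ is used, or $\beta<(1-\bar\gamma)/(1+\bar\gamma)$.

**Lemma 3.1** *Let $j\ge0$. Suppose that Condition C holds, or that $F_k$ and $F$ agree at $z_k$ and $z_{k+1}$ for all $k\ge j$. Then*

$$\theta_k\le4e^{\eta/2}\theta_i\quad(k\ge i\ge j),\qquad\qquad \sum_k\alpha_k^2\theta_k^2<\infty . \tag{3.5}$$

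**Proof** Put $V_k=\|F_k(z_k)\|^2+3(\epsilon_k/\gamma)^2$. By (3.3), $\frac12\theta_k^2\le V_k\le7\theta_k^2$. We claim that, for some constant $\sigma\in(0,1]$,

$$V_{k+1}\le(1+\eta_k)V_k-\sigma\alpha_k^2\|F_k(z_k)\|^2\qquad(k\ge j). \tag{3.6}$$

If Step 6 reduces $\epsilon_k$, then $\theta_{k+1}\le\epsilon_k/\gamma$ and $\epsilon_{k+1}\le\epsilon_k/2$. Hence $\|F_{k+1}(z_{k+1})\|\le\frac32\epsilon_k/\gamma$ and $V_{k+1}\le3(\epsilon_k/\gamma)^2=V_k-\|F_k(z_k)\|^2$.

Otherwise $\epsilon_{k+1}=\epsilon_k$. If $\alpha_k$ comes from Step 3, then (3.2) gives (3.6) for $\sigma\le\sigma_1$. If it comes from Step 2, then $\|F_{k+1}(z_{k+1})\|\le\beta'\|F_k(z_k)\|$ with a constant $\beta'<1$, which gives (3.6) for $\sigma\le1-\beta'^2$. Indeed, $\beta'=\beta$ works for Algorithm 1′ and when $F_k$ agrees with $F$ at both points. In the remaining case $\beta'=\beta(1+\bar\gamma)/(1-\bar\gamma)$ works by (3.3).

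Now (3.6) yields $V_k\le e^\eta V_i$, and so the first assertion. Summing (3.6) and using (3.3) yields the second. □

For a positive definite matrix $B$ and vectors with $y^Ts>0$, define

$$\psi(B)=\operatorname{tr}B-\ln\det B,\qquad D(s,y)=\frac{\|y\|^2}{y^Ts}-1-\ln\frac{y^Ts}{\|s\|^2}.$$

We have $\psi(B)>0$, since it is the sum of $t-\ln t$ over the eigenvalues $t$ of $B$. Writing $y=ts+\|s\|w$ with $w\perp s$, we have $t>0$ and

$$D(s,y)=(t-1-\ln t)+\frac{\|w\|^2}{t}\ge0 . \tag{3.7}$$

**Lemma 3.2** *Let $y^Ts>0$.*

*(i) If $B$ is symmetric positive definite, then so is $B_+=B-\dfrac{Bss^TB}{s^TBs}+\dfrac{yy^T}{y^Ts}$, and*

$$\psi(B_+)=\psi(B)-D(s,Bs)+D(s,y).$$

*(ii) Let $E=\|y-s\|/\|s\|$. There is an absolute constant $C_0\ge1$ such that $C_0^{-1}E^2\le D(s,y)\le C_0E^2$ whenever $E\le\frac12$ or $D(s,y)\le1$.*

**Proof** (i) We have $B^{-1}B_+=I+XY^T$ with the two-column matrices $X=(-s/s^TBs,\ B^{-1}y/y^Ts)$ and $Y=(Bs,\ y)$. The matrix $I_2+Y^TX$ has first row $(0,1)$ and lower left entry $-y^Ts/s^TBs$. Therefore

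$$\frac{\det B_+}{\det B}=\frac{y^Ts}{s^TBs},\qquad\text{while}\qquad \operatorname{tr}B_+-\operatorname{tr}B=\frac{\|y\|^2}{y^Ts}-\frac{\|Bs\|^2}{s^TBs}.$$

By the Cauchy–Schwarz inequality $B_+$ is positive semidefinite, and hence positive definite. The two formulas give the identity.

(ii) In the notation of (3.7), $E^2=(t-1)^2+\|w\|^2$. Either hypothesis confines $t$ to a fixed compact subinterval of $(0,\infty)$. On it, $t-1-\ln t$ lies between two positive multiples of $(t-1)^2$. □

## 4. Global Convergence

The theorems of this section are numbered like their counterparts in [8]. Let $\Omega=\{z\mid\|F(z)\|\le6e^\eta\theta_0\}$.

**Theorem 4.1** *Under Condition C, all iterates lie in $\Omega$. Moreover, either $\theta_k\to0$, or*

$$\inf_k\theta_k>0,\qquad\alpha_k\to0,\qquad\epsilon_k\text{ is eventually constant}. \tag{4.1}$$

**Proof** Apply Lemma 3.1 with $j=0$. The first part of (3.5) shows that $z_k\in\Omega$, and that $\inf\theta_k=0$ implies $\theta_k\to0$. If $\inf\theta_k>0$, the second part gives $\alpha_k\to0$. Each reduction in Step 6 at least halves $\epsilon_k$ and requires $\epsilon_k\ge\gamma\inf_i\theta_i$, so there are only finitely many. □

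Given positive constants $\beta_1,\beta_2,\beta_3$, let $\bar K$ be the set of indices $k$ with

$$\|B_ks_k\|\le\beta_1\|s_k\|,\qquad\beta_2\|s_k\|^2\le s_k^TB_ks_k\le\beta_3\|s_k\|^2. \tag{4.2}$$

The hypotheses in [8] concern an accumulation point of $\{z_k\}_{k\in\bar K}$. The next lemma, which is the averaging argument of [3], serves only to show that such points exist when they are needed.

**Assumption A** The set $\Omega$ is bounded.

**Lemma 4.1** *Suppose that Condition C and Assumption A hold and that $\theta_k\not\to0$. Then, for suitable $\beta_1,\beta_2,\beta_3$, the set $\bar K$ contains at least half of the indices $1,\dots,k$ for every $k$.*

**Proof** The iterates are bounded, and $\nabla F_k$ is bounded on bounded sets uniformly in $k$. Thus $\delta_k=O(\|s_k\|)$, and by Lemma 2.1 the same is true of $r_k$ and $y_k$. Together with (3.3), (3.4) and (4.1), this shows that $D(s_k,y_k)$ is bounded. Summing the identity of Lemma 3.2 gives $\sum_{i=1}^kD(s_i,B_is_i)\le Ck$ for a constant $C>0$, so at least half of the terms are at most $2C$. For these terms, (3.7) bounds $t$, $1/t$ and $\|w\|$, which is (4.2). □

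**Theorem 4.2** *Let Condition C hold, and let $\beta_1,\beta_2,\beta_3>0$ be arbitrary. If $\{z_k\}_{k\in\bar K}$ has an accumulation point $\bar z$ with $\nabla F_k(\bar z)$ nonsingular for all large $k\in\bar K$, then $F(z_k)\to0$.*

**Proof** Otherwise (4.1) holds, and $F_k$ equals a fixed mapping $\bar F$ for large $k$. Take limits along a subsequence of $\bar K$ on which $z_k\to\bar z$. By (3.3), $\bar F(\bar z)\ne0$. Since $\alpha_{k-1}\to0$, Lemma 2.1 gives

$$q_k\to\bar q:=\nabla\bar F(\bar z)\bar F(\bar z)\ne0 .$$

By (4.2), $\|q_k\|\le\beta_1\|p_k\|$ and $\beta_2\|p_k\|^2\le-q_k^Tp_k$. So along a further subsequence $p_k\to\bar p\ne0$, and $\bar q^T\bar p<0$.

For large $k$ we have $\alpha_k<1$, so $\alpha=\alpha_k/\rho$ violates (3.2). Hence

$$\frac{\|\bar F(z_k+\alpha p_k)\|^2-\|\bar F(z_k)\|^2}{\alpha}>-\alpha\big(\sigma_1\|\bar F(z_k)\|^2+\sigma_2\|p_k\|^2\big).$$

By the mean value theorem the left side tends to $2\bar q^T\bar p<0$, whereas the right side tends to zero. This is a contradiction. □

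**Theorem 4.3** *Let Condition C hold, and let $\bar\epsilon=\lim\epsilon_k$. If the linear independence and positive definiteness hypotheses of Lemma 2.2 hold with $\epsilon=\bar\epsilon$ at an accumulation point of $\{z_k\}_{k\in\bar K}$, then $F(z_k)\to0$.*

**Proof** Otherwise $\epsilon_k=\bar\epsilon>0$ for large $k$ by (4.1). Lemma 2.2 and Theorem 4.2 then give a contradiction. □

Theorems 4.2 and 4.3 of [8] assert $\liminf\theta_k=0$ for Algorithm 1 under Assumption A, with no counterpart of Condition C. The following example shows that the condition cannot simply be dropped.

**Example 4.1** Let $n=m=1$, $r=0$ and $g(x)=x/8$. In Algorithm 1 take

$$\beta=0.999,\quad\gamma=1.6,\quad\sigma_1=\sigma_2=10^{-3},\quad\alpha_{-1}=1,\quad\epsilon_0=16,\quad B_0=100I .$$

Put $z_k=(96,5)$ for even $k$ and $z_k=(0,5)$ for odd $k$, with $\alpha_k=1$, $\epsilon_k=16$ and $s_k=z_{k+1}-z_k$. We construct $f$ so that this is the run of the algorithm.

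Prescribe $f'(96)$ and $f'(0)$ so that $L(z_0)=\frac{1309}{64}$ and $L(z_1)=-\frac{1331}{64}$. With $u=(11,2)$ we then have

$$F(z_0)=\big(\tfrac{1309}{64},4\big),\quad F(z_1)=\big(-\tfrac{1331}{64},0\big),\quad F^{16}(z_0)=\tfrac{119}{64}u,\quad F^{16}(z_1)=-\tfrac{121}{64}u .$$

At both points the second row of $Q^{16}$ is $(-\frac18,\frac{11}{16})$, which annihilates $u$. So the second components of $q_k$ and $r_k$ vanish. Their first components contain, with coefficient one, the values of $f'$ at $x_k+L(z_k)$ and $x_k+L(z_{k+1})-L(z_k)$, respectively. To two decimals these four points are $116.45$, $-20.80$, $54.75$ and $41.25$, so they differ from each other and from $0$ and $96$. We may therefore prescribe $f'$ there so that

$$q_k=-100s_k,\qquad r_k=\big(100-\|F^{16}(z_k)\|\big)s_k .$$

Let $f$ be any smooth function with these six values of $f'$, with $f''(96)=1$, and with $f'(x)=x$ for large $|x|$.

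Since $\|F^{16}(z_k)\|<22$, we get $y_k=100s_k$, $B_k=100I$ and $p_k=s_k$. To two decimals, $\theta_0^2=434.33$ and $\theta_1^2=432.51$. Thus $\epsilon_0$ is admissible, Step 6 never reduces it, and (3.1) holds exactly for even $k$. For odd $k$ and $\alpha=1$, the left side of (3.2) is $-125\cdot480/4096<-14$ and the right side exceeds $-10$, so $\alpha_k=1$. The algorithm therefore cycles, with $\theta_k>20$.

All the hypotheses of [8] hold. Since $B_k=100I$, the set $\bar K$ contains every index as soon as it is nonempty. Lemma 2.2 applies at $z_0$, where $S=\emptyset$ and $\nabla_xL=1$. Finally, on a level set of $\|F\|$ both $x-\lambda/8$ and $\phi(x/8,\lambda)$ are bounded. As $\phi$ is Lipschitz continuous, $\phi(\lambda/64,\lambda)$ is bounded too. Since $\phi$ is positively homogeneous and nonzero at $\pm(1/64,1)$, both $\lambda$ and $x$ are bounded, which gives Assumption A. □

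## 5. Superlinear Convergence

In this section the parameters are arbitrary, and neither Condition C nor Assumption A is imposed. We use only the following assumption of [8].

**Assumption B**

(i) The iterates converge to a solution $\bar z=(\bar x,\bar\lambda,\bar\mu)$ of (1.2) with $\bar\lambda_i+g_i(\bar x)>0$ for all $i$.

(ii) For all large $k$, the matrix $\nabla F_k(\bar z)$ is nonsingular.

(iii) Each Hessian $H$ among $\nabla^2f$, $\nabla^2g_i$, $\nabla^2h_j$ satisfies $H(x)-H(\bar x)=O(\|x-\bar x\|)$ as $x\to\bar x$.

The first lemma collects the consequences of Taylor's formula.

**Lemma 5.1** *Under Assumption B, the matrix $J=\nabla F(\bar z)$ exists and is nonsingular. We have $\theta_k\to0$, the ratio $\theta_k/\|z_k-\bar z\|$ lies between positive constants, and*

$$\sum_k\alpha_k^2\theta_k^2<\infty. \tag{5.1}$$

*Moreover, for large $k$ and vectors $v=O(\theta_k)$,*

$$F_k(z_k+v)=F(z_k+v)=F(z_k)+J^Tv+O(\theta_k\|v\|), \tag{5.2}$$

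$$q_k=JF(z_k)+O(\theta_k^2),\qquad y_k=JJ^Ts_k+O(\theta_k\|s_k\|). \tag{5.3}$$

**Proof** By continuity $\theta_k\to0$, and so $\epsilon_k\to0$. By strict complementarity and (2.2), there is a ball around $\bar z$ on which $F_k=F$ for all large $k$. Hence $J$ exists and is nonsingular. Lemma 3.1 applies with a large $j$, and gives (5.1) and $\theta_{k+1}=O(\theta_k)$.

On this ball, for large $k$, the matrix $Q^{\epsilon_k}(z)$ is independent of $k$ and continuously differentiable in $z$. By B(iii), $\nabla_xL(z)-\nabla_xL(\bar z)=O(\|z-\bar z\|)$. Thus $\nabla F(z)=J+O(\|z-\bar z\|)$. Integrating from $\bar z$ to $z_k$ shows that $\theta_k$ and $\|z_k-\bar z\|$ are comparable, so $s_k=O(\theta_k)$. Integrating from $z_k$ to $z_k+v$ gives (5.2), and Lemma 2.1 gives

$$T_k(v)=Jv+O(\theta_k\|v\|)\qquad\text{for } v=O(\theta_k).$$

The choice $v=\alpha_{k-1}F(z_k)$ yields the formula for $q_k$. By (5.2), $\delta_k=J^Ts_k+O(\theta_k\|s_k\|)$, so the choice $v=\delta_k$ yields $r_k=JJ^Ts_k+O(\theta_k\|s_k\|)$. In particular $r_k^Ts_k>0$ for large $k$, and then $y_k=r_k+\theta_ks_k$. □

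**Theorem 5.1** *Let $\{z_k\}$ be generated by Algorithm 1 or 1′, and let Assumption B hold. Then $\alpha_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|(B_k-JJ^T)p_k\|}{\|p_k\|}=0,\qquad\quad\sum_k\Big(\frac{\|z_{k+1}-\bar z\|}{\|z_k-\bar z\|}\Big)^2<\infty . \tag{5.4}$$

*In particular, $z_k\to\bar z$ Q-superlinearly.*

**Proof** Throughout, $k$ is large. Put

$$\hat B_k=J^{-1}B_kJ^{-T},\qquad\hat s_k=J^Ts_k,\qquad\hat p_k=J^Tp_k,\qquad\hat y_k=J^{-1}y_k,$$

and let $d_k=D(\hat s_k,\hat B_k\hat s_k)=D(\hat p_k,\hat B_k\hat p_k)$. The matrix $\hat B_{k+1}$ is the BFGS update of $\hat B_k$ with the pair $(\hat s_k,\hat y_k)$, and $\hat y_k=\hat s_k+O(\theta_k\|\hat s_k\|)$ by (5.3). Lemma 3.2 therefore gives a constant $C_1$ with

$$\psi(\hat B_{k+1})\le\psi(\hat B_k)-d_k+C_1\theta_k^2. \tag{5.5}$$

Next we show that a small $d_k$ forces a unit step. Suppose that $d_k\le1/(4C_0)$. By Lemma 3.2(ii),

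$$\|\hat B_k\hat p_k-\hat p_k\|\le\sqrt{C_0d_k}\,\|\hat p_k\|\le\tfrac12\|\hat p_k\|. \tag{5.6}$$

By (5.3), $\hat B_k\hat p_k=-J^{-1}q_k=-F(z_k)+O(\theta_k^2)$. Hence $\|\hat p_k\|\le2\|\hat B_k\hat p_k\|=O(\theta_k)$, and (5.2) gives $F(z_k+p_k)=\hat p_k-\hat B_k\hat p_k+O(\theta_k^2)$. So there is a constant $C_2$ such that

$$\|F(z_k+p_k)\|\le C_2\big(\sqrt{d_k}+\theta_k\big)\theta_k\qquad\text{whenever } d_k\le1/(4C_0). \tag{5.7}$$

Fix $\bar d\in(0,1/(4C_0)]$ with $C_2\sqrt{\bar d}<\beta$, and recall that $\theta_k\to0$. If $d_k\le\bar d$, then (5.7) shows that Step 2 sets $\alpha_k=1$; by (5.2), this is so for both algorithms. If $d_k>\bar d$, then $C_1\theta_k^2\le d_k/2$. In either case (5.5) implies

$$\psi(\hat B_{k+1})\le\psi(\hat B_k)-\tfrac12d_k+C_1\alpha_k^2\theta_k^2 . \tag{5.8}$$

Since $\psi>0$, summing (5.8) and using (5.1) gives $\sum_kd_k<\infty$.

Thus $d_k\to0$, so $\alpha_k=1$ eventually, and (5.1) becomes $\sum_k\theta_k^2<\infty$. The limit in (5.4) follows from (5.6), because $(B_k-JJ^T)p_k=J(\hat B_k\hat p_k-\hat p_k)$. Finally, (5.7) gives $(\theta_{k+1}/\theta_k)^2\le2C_2^2(d_k+\theta_k^2)$, which is summable. As $\theta_k$ is comparable to $\|z_k-\bar z\|$, the series in (5.4) converges. □

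## 6. Discussion

The proof of Theorem 5.1 uses the steplength rule in only two ways: it takes the unit step when that step reduces the residual by the factor $\beta$, and it satisfies (3.6). How short the other steps are is irrelevant. This is why the count of good iterations, the steplength bounds and the linear rate (Lemmas 4.2, 4.3, 5.4 and 5.5 of [8]) have no counterpart in it. The Frobenius norm estimates of [8, Lemma 5.7] are not needed either. The boundedness of $B_k$ and $B_k^{-1}$ obtained there follows from (5.8), which bounds $\psi(\hat B_k)$.

Under Assumption B, (5.4) and the arithmetic–geometric mean inequality give $\|z_k-\bar z\|\le(C/k)^{k/2}\|z_0-\bar z\|$, where $C$ is the sum of the series. Rates of this form are known for BFGS in minimization [6, 11] with explicit constants, whereas our $C$ depends on the run.

Strict complementarity is still required, since it makes $F$ smooth near $\bar z$. The question raised in [8] of whether it can be removed is not addressed here.
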